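# The reachable space of the wave equation with Neumann boundary control in convex domains of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wave equation in a smooth bounded convex domain of $\mathbb R^d$, $d\ge2$, whose curvature may vanish, but only to finite order. We prove that square integrable Neumann data produce a solution whose normal derivative is square integrable up to the boundary. Under the geometric control condition, this identifies the reachable space, which depends neither on the time nor on the control region. With controls on the whole boundary and in large time, we deduce exact controllability in this space for semi-linear equations with a small growth of order $s\ln^{3/2}s$. Neither convexity nor finite type can be dropped: we give non-convex domains, and a smooth convex domain of infinite type, in which the reachable space increases strictly for all times.

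## 1. Introduction and main results

Let $\Omega\subset\mathbb R^d$, $d\ge 2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward normal $\nu$. Set $Q_T=\Omega\times(0,T)$ and $\Sigma_T=\Gamma\times(0,T)$. Fix $\rho\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. The field $N=\nabla\rho\cdot\nabla$ extends $-\partial_\nu$ to $\Omega$. We study

$$
\partial_{tt}y-\Delta y=0\ \text{ in }Q_T,\qquad \partial_\nu y=v\ \text{ on }\Sigma_T,\qquad (y,\partial_ty)(0)=Y,\tag{$\star$}
$$

with $v\in L^2(\Sigma_T)$. Let $\mathcal H=H^1(\Omega)\times L^2(\Omega)$ and $\mathcal H_{-1}=L^2(\Omega)\times H^1(\Omega)'$. Denote by $\mathcal U(t)$ the Neumann wave group and by $\gamma$ the trace on $\Gamma$. For $Y\in\mathcal H_{-1}$, the solution by transposition is

$$
(y,\partial_t y)(t)=\mathcal U(t)Y+\int_0^t\mathcal U(t-t')\,(0,\gamma^*v(t'))\,dt'\in\mathcal H_{-1}.\tag{1}
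$$

When $v=0$ we call it the *free wave* with data $Y$.

We say that $\Omega$ is of *finite type* if no straight line has contact of infinite order with $\Gamma$. Every bounded domain with real-analytic boundary is of finite type. Our main estimate is the following.

**Theorem 1.** *Let $\Omega$ be convex and of finite type, and let $T>0$. For every $v\in L^2(\Sigma_T)$, the solution of $(\star)$ with $Y=0$ satisfies*

$$
\|Ny\|_{L^2(Q_T)}+\|\rho\,\nabla_{t,x}y\|_{L^2(Q_T)}\le C(\Omega,T)\,\|v\|_{L^2(\Sigma_T)}.\tag{Reg}
$$

For $d\ge2$, such solutions need not have finite energy, as shown by Lasiecka and Triggiani [LT90]. Tataru [Ta] proved that $y\in H^{2/3}(Q_T)$, which is optimal in general; see also [PSV]. Estimate (Reg) says that nothing is lost in the normal direction.

The difficulty comes from the zeros of the curvature. When the curvature is positive, the reflection angles of a nearly gliding ray remain comparable on bounded time intervals. Near a zero they change by unbounded factors, Airy parametrices are not available, and a plane billiard has no caustics [Ma]. The propagation theorem of Melrose and Sjöstrand [MS] applies, but it does not compare one small angle with another. We build instead, at every scale, an operator barrier for Lazutkin's adiabatic invariant [La] which survives the passage through the zeros.

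Our motivation is the reachable space. For an open set $\Gamma_0\subset\Gamma$, let $\mathcal R_T(\Gamma_0)$ be the set of states $(y,\partial_ty)(T)$ obtained from $Y=0$ with controls in $L^2(\Gamma_0\times(0,T))$. We say that $(\Gamma_0,T)$ satisfies (GCC) if every generalized ray meets $\Gamma_0\times(0,T)$ at a non-diffractive point. In a convex domain of finite type no point is diffractive, the geodesics of $\Gamma$ are generalized rays, and $(\Gamma,T)$ satisfies (GCC) for $T>\operatorname{diam}\Omega$. Bardos, Lebeau and Rauch [BLR, Sections 3–4] proved that in a domain of finite type

$$
\text{(GCC)}\quad\Longrightarrow\quad\mathcal H\subset\mathcal R_T(\Gamma_0).\tag{2}
$$

Earlier controllability results are in [GR, Li, LT89]. The Hilbert Uniqueness Method [Li, Chapter III] describes $\mathcal R_T(\Gamma_0)$ as the dual of an abstract completion, which may depend on $\Gamma_0$ and $T$.

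On an interval, the energy space is at the same time a space of well-posedness and of exact controllability. Claret [Cl] uses this to control semi-linear equations. She asks about higher dimensions, and names the regularity of solutions as the first obstacle. Theorem 1 provides a space with both properties. For a bounded open interval $\mathcal I$, put

$$
\|w\|_{\mathcal I}^2=\int_{\mathcal I}\int_\Omega\big(|w|^2+|Nw|^2+\rho^2|\nabla_{t,x}w|^2\big).
$$

Let $\mathcal X$ be the Hilbert space of those $Y\in\mathcal H_{-1}$ whose free wave $w$ satisfies

$$
\|Y\|_{\mathcal X}^2:=\|Y\|^2_{\mathcal H_{-1}}+\|w\|_{(0,1)}^2<\infty .
$$

**Theorem 2.** *Let $\Omega$ be convex and of finite type.*

1. *The space $\mathcal X$ is unchanged if $(0,1)$ is replaced by any non-empty bounded open interval. For $Y\in\mathcal X$ and $v\in L^2(\Sigma_T)$, the solution of $(\star)$ satisfies $(y,\partial_ty)\in C([0,T];\mathcal X)$ and depends continuously on $(Y,v)$.*
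2. *If $(\Gamma_0,T)$ satisfies (GCC), then $\mathcal R_T(\Gamma_0)=\mathcal X$. Moreover, every free wave $\varphi$ with data $(\varphi_0,\varphi_1)\in\mathcal H$ satisfies*

$$
C^{-1}\|\varphi\|_{L^2(\Gamma_0\times(0,T))}\le\sup_{\|(y_0,y_1)\|_{\mathcal X}\le1}\big(\langle y_1,\varphi_0\rangle+\langle y_0,\varphi_1\rangle\big)\le C\|\varphi\|_{L^2(\Gamma_0\times(0,T))}.\tag{Obs}
$$

In particular, under (GCC) the $L^2$ norm of the trace on $\Gamma_0\times(0,T)$ controls its $L^2$ norm on $\Sigma_{T'}$ for every $T'$. To our knowledge, no result of this kind was available for domains whose curvature vanishes, such as $\{\sum x_i^4<1\}$.

Combining our method with the finite-energy theorem of Claret, Lemoine and Münch [CLM], from which the growth condition is taken, we obtain a semi-linear result.

**Theorem 3.** *Let $\Omega$ be convex and of finite type, and let $T>2\operatorname{diam}\Omega$. There is $\beta^\star>0$ with the following property. Let $\mathsf f\in C(\mathbb R)$ satisfy*

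$$
\limsup_{|s|\to\infty}\frac{|\mathsf f(s)|}{|s|\ln^{3/2}|s|}\le\beta^\star .
$$

*Then any two states of $\mathcal X$ are joined in time $T$ by a solution of $\partial_{tt}y-\Delta y+\mathsf f(y)=0$ with $\partial_\nu y\in L^2(\Sigma_T)$ and $(y,\partial_ty)\in C([0,T];\mathcal X)$.*

The last theorem concerns the two geometric assumptions.

**Theorem 4.**

1. *If $\Omega$ is not convex, then (Reg) fails for every $T>0$.*
2. *Let $\Omega$ be the unit ball with a smooth compact obstacle removed. Assume that the obstacle has a unique point of maximal norm $a<1$, and that $\arccos a\notin\pi\mathbb Q$. Then $\mathcal R_T(\Gamma)\subsetneq\mathcal R_{T'}(\Gamma)$ for all $0<T<T'$.*
3. *There is a $C^\infty$ convex plane domain in which $\mathcal R_T(\Gamma)\subsetneq\mathcal R_{T'}(\Gamma)$ for all $0<T<T'$.*

Thus a real-analytic domain satisfies (Reg) if and only if it is convex. In cases 2 and 3, no subspace of $\mathcal H_{-1}$ makes $(\star)$ both well posed for all times and exactly controllable in some time.

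**Outline.** Section 2 introduces a model equation near the boundary and reduces it to a semiclassical trace estimate. Section 3 constructs the barrier and proves Theorem 1. Section 4 contains the proofs of Theorems 2 and 3, and Section 5 that of Theorem 4. Section 6 lists open questions. In Sections 2–4, $\Omega$ is convex and of finite type.

## 2. Linear wave equation near the boundary

### 2.1. A model on the half-cylinder

Let $\mathsf S=d\nu\ge0$ be the shape operator. We use the coordinates $(r,\sigma)\mapsto\sigma-r\nu(\sigma)$, $0\le r\le2r_0$, with $r_0$ so small that $\rho=r$ there. Then

$$
\Delta=\partial_r^2+\operatorname{div}_\Gamma\big((1-r\mathsf S)^{-2}\nabla_\Gamma\big)+O(1)\partial_r+O(r)\nabla_\Gamma.\tag{3}
$$

Let $\bar r(r)$ be smooth and nondecreasing, equal to $r$ on $[0,r_0]$ and to $2r_0$ for large $r$. On $\mathbb R_+\times\Gamma$, with the product measure and the Neumann condition, define

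$$
\mathcal L=-\partial_r^2-\Delta_\Gamma-\operatorname{div}_\Gamma(A(r)\nabla_\Gamma),\qquad A(r)=(1-\bar r\,\mathsf S)^{-2}-1 .
$$

Unlabelled norms are $L^2$ norms or operator norms.

**Proposition 1.** *The solution of $(\partial_t^2+\mathcal L)z=\gamma^*v$ with zero initial data satisfies $\|z\|+\|\partial_rz\|\le C\|v\|_{L^2(\Sigma_T)}$, the norms on the left being taken over $0<t<T$.*

We identify functions of $r>0$ with even functions on $\mathbb R$, and we extend $A$ evenly. For small $h>0$, put $\xi=hD_r$ and

$$
P=h^2(\partial_t^2+\mathcal L)=\xi^2+P_0+\mathbf V,\qquad P_0=h^2(\partial_t^2-\Delta_\Gamma).
$$

Let $(\tau,\eta)$ be dual to $(t,\sigma)$. The symbols of $P_0$ and $\mathbf V$ are $p_0=|\eta|^2-\tau^2$ and $V=A(r)\eta\cdot\eta$. Set

$$
\kappa=\partial_rV|_{r=0^+}=2\,\mathsf S\eta\cdot\eta\ge0 .
$$

Diagonalizing $\mathsf S$ gives

$$
|\partial_r^jV|\le C_j\kappa\qquad(r>0,\ j\ge0).\tag{4}
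$$

Fix $\mu\in C_c^\infty(-2,-\frac12)$, and $\omega\in C_c^\infty(-1,T+1)$ equal to $1$ on $[0,T]$. Define

$$
\mathcal Gf=h^{-1}\mu(hD_t)\big((\partial_t-1)^2+\mathcal L\big)^{-1}\mathbf 1_{t\le T+1}f .
$$

The inverse solves the equation backward in time, and $|(i\tau-1)^2+\lambda^2|=\langle\tau+\lambda\rangle\langle\tau-\lambda\rangle$. Hence $u=\mathcal Gf$ satisfies

$$
\begin{gathered}
Pu=h\tilde f+2ih\,(hD_t)u-h^2u,\qquad \tilde f=\mu(hD_t)\mathbf 1_{t\le T+1}f,\\
\|u\|+\|h\nabla u\|+h^{-1}\|Pu\|\lesssim\|f\|,\qquad\|\mathbf 1_{t\ge T+2}\,u\|=O(h^\infty)\|f\|.
\end{gathered}\tag{5}
$$

The main work, done in Section 3, is the following estimate.

**Proposition 2.** *For $h$ small,*

$$
\|\omega\,\gamma\mathcal Gf\|\lesssim\|f\|_*:=\big\|(h^{1/3}+\min(|\xi|,1))^{-1}f\big\| .
$$

**Lemma 1.** *Proposition 2 implies Proposition 1.*

*Proof.* We first show that

$$
\|\omega\gamma\mathcal Gf\|\lesssim\|(h+|\xi|)^{-1}f\|.\tag{6}
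$$

This is immediate if $f$ has spectrum in $|\xi|\le1$. If its spectrum lies in $|\xi|\ge1$, put $f_1=(1+h^2\mathcal L)^{-1}f$ and $n=\||\xi|^{-1}f\|$. Then $\|f_1\|+\|h\nabla f_1\|\lesssim n$.

For even $\chi_0\in C_c^\infty(-1,1)$ we have $\chi_0(\xi)f=0$, and $[\chi_0(\xi),A]=O(h)$ because $A$ is Lipschitz. Thus $\|\chi_0(\xi)f_1\|\lesssim hn$, and $\|f_1\|_*\lesssim n$. The resolvent identity gives

$$
\mathcal Gf=h\mu(hD_t)\mathbf 1_{t\le T+1}f_1+\tilde{\mathcal G}f_1,
$$

where $\tilde{\mathcal G}$ is defined with $\mu(\tau)(1-(i\tau-h)^2)$ in place of $\mu$. The first term has trace $O(h^{1/2}n)$, and Proposition 2 applies to the second. This proves (6).

Now let $F$ be real and supported in $t\le T$, and set $U=((\partial_t-1)^2+\mathcal L)^{-1}F$. Choose $\mu$ with $\sum_{h\in2^{\mathbb Z}}\mu^2(h\tau)=1$ for $\tau<0$. Applying (6) to $h\mu(hD_t)F$ gives

$$
\|\omega\mu^2(hD_t)\gamma U\|\lesssim\|\mu(hD_t)\langle D_r\rangle^{-1}F\|+O(h^\infty)\|\langle D_r\rangle^{-1}F\| .
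$$

Positive frequencies follow by complex conjugation. The spectral theorem gives $\|\langle D_t\rangle^{-1}\gamma U\|\lesssim\|\langle D_r\rangle^{-1}F\|$, which controls the low frequencies and the commutators with $\omega$. Summing the squares, we get $\|\omega\gamma U\|\lesssim\|\langle D_r\rangle^{-1}F\|$. Since $\langle e^{-t}z,F\rangle=\langle e^{-t}v,\gamma U\rangle$, Proposition 1 follows by duality. ∎

### 2.2. Trace identities

For regular $z,u$ satisfying the Neumann condition, integration by parts gives, with $\mathbf V'=\partial_r\mathbf V$,

$$
\langle P_0\gamma z,\gamma z\rangle=-\langle\mathbf V'z,z\rangle-2\operatorname{Re}\langle Pz,\partial_rz\rangle,\tag{7}
$$

$$
\langle\gamma\xi^2z,\gamma u\rangle=\langle\mathbf V'z,u\rangle+\langle\partial_rz,Pu\rangle-\langle\partial_rPz,u\rangle.\tag{8}
$$

The integrals on the right are over $r>0$. Identity (7) is Rellich's, used in this form for eigenfunctions in [CHT]. Identity (8) is Green's formula for $\partial_rz$ and $u$. It yields a version of Tataru's loss of one third of a derivative [Ta].

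**Lemma 2.** *For such $u$,*

$$
\|\gamma u\|^2\lesssim h^{-2/3}\big(\|u\|^2+\|h\nabla_\Gamma u\|^2\big)+h^{-4/3}\|u\|\,\|Pu\| .
$$

*Proof.* Let $Z_0=(\xi^2+h^{2/3})^{-1}$. Then $\gamma u=\gamma\xi^2Z_0u+h^{2/3}\gamma Z_0u$, and $\|h^{2/3}\gamma Z_0\|\lesssim h^{-1/3}$. Apply (8) with $z=Z_0u$. We have $\|Z_0\|\le h^{-2/3}$ and $\|\partial_rZ_0\|\le h^{-4/3}$, while

$$
\partial_r[A,Z_0]=\xi Z_0(\xi A'+A'\xi)Z_0=O(h^{-2/3}).
$$

The result follows. ∎

## 3. Regularity estimate

We work in the compact set

$$
\mathcal K=\{|t|\le T+5,\ -3\le\tau\le-\tfrac13,\ \tfrac1{10}\le|\eta|\le10\}\subset T^*(\mathbb R\times\Gamma).
$$

A dot denotes differentiation along the Hamilton flow of $p_0$, whose parameter is $s$. This flow preserves $\tau$ and $|\eta|$, increases $t$, and follows the geodesics of $\Gamma$. We write $\kappa_j$ for the $j$-th derivative of $\kappa$ along it.

The following picture motivates the notation. A nearly gliding ray obeys $\dot r=2\xi$ and $\dot\xi\approx-\kappa$. If its action is $\delta^3$, its bounces have duration $\ell$, angle $\theta$ and height $\beta$, with $\theta\beta=\delta^3$. The curvature varies on a time scale $L$, and the action changes at a relative rate $g=\ell/L^2$.

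### 3.1. The scales attached to a given action

A unit speed geodesic of $\Gamma$ satisfies $c''=-(\mathsf Sc'\cdot c')\nu$. If $\kappa$ vanished to infinite order along it, its tangent line would have contact of infinite order with $\Gamma$. By compactness there is therefore $m\ge2$ such that $\sum_{j\le m}|\kappa_j|\gtrsim1$ on $\mathcal K$.

**Lemma 3.** *Each flow line in $\mathcal K$ splits into a bounded number of intervals on each of which either $\kappa\gtrsim1$ or $\kappa$ is monotone. Moreover, at every point of a flow segment of length $l\lesssim1$,*

$$
\sum_{j\le m}|\kappa_j|\,l^j\lesssim\sup_{\text{segment}}\kappa.\tag{9}
$$

*Proof.* On an interval of small fixed length, one of the $|\kappa_j|$, $j\le m$, is bounded below. If $j\ge1$, Rolle's theorem shows that $\kappa_1$ has at most $j-1$ zeros there.

By Taylor's formula and the equivalence of norms on polynomials, the left side of (9) is $\lesssim\sup\kappa+l^{m+1}$. It is also $\gtrsim l^m$. This proves (9) for small $l$, and the general case follows by passing to a subsegment. ∎

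For small $\delta>0$, define $\ell\in(0,1]$ by

$$
\sum_{j=0}^m\kappa_j^2\,\ell^{2j+3}=\delta^3 .
$$

With $n=2\,m!$, put

$$
\bar\kappa=(\delta/\ell)^{3/2},\qquad\theta=\bar\kappa\ell=\delta\bar\kappa^{1/3},\qquad\beta=\bar\kappa\ell^2,\qquad k_j=\kappa_j\ell^j/\bar\kappa,\qquad k=k_0,
$$

$$
L^{-n}=1+\sum_{j=1}^m(\kappa_j/\bar\kappa)^{n/j},\qquad\epsilon=\frac\ell L,\qquad g=\frac{\ell}{L^2},\qquad b=-\frac{\dot\ell}{4\ell}.
$$

Then $\sum_{j\le m}k_j^2=1$ and $\epsilon^n=\ell^n+\sum_{j=1}^mk_j^{n/j}$. Consequently

$$
\ell\gtrsim\delta,\quad\delta^{3/2}\le\bar\kappa\lesssim1,\quad\delta^{3/2}\le\theta\lesssim\delta,\quad\delta^2\lesssim\beta\le\delta^{3/2},\quad\epsilon\lesssim1,\quad \epsilon\gtrsim1\text{ where }k\le\tfrac34.\tag{10}
$$

The functions $\ell$, $\bar\kappa$ and $L$ are nondecreasing in $\delta$.

We write $a\in S(w)$ if $\|\partial^\alpha a\|\le C_\alpha w\,\delta^{-|\alpha|}$ at every point of $\mathcal K$, uniformly in the parameters. Here $\partial$ differentiates in $(t,\sigma,\tau,\eta)$, and $a$ may be operator-valued.

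**Lemma 4.** *Each $a\in\{\ell,\bar\kappa,\theta,\beta,L,\epsilon,g\}$ belongs to $S(a)$, and $k\in S(1)$. Furthermore,*

$$
b\in S(L^{-1}),\quad\dot b\in S(L^{-2}),\quad\dot L\in S(1),\quad\dot k,\ \dot\epsilon\in S(g),\quad\partial_r^jV\in S(\bar\kappa),\quad\partial V\in S(\bar\kappa^{1/2}).
$$

*Finally $g\lesssim\delta^{-3/7}$, and $\int g\,ds\lesssim1$ along each flow line in $\mathcal K$.*

*Proof.* **Symbol estimates.** By definition $|\kappa_j|\le\bar\kappa L^{-j}$ for $j\le m$. Finite type then gives $L^m\lesssim\bar\kappa$, so that $|\kappa_j|\lesssim\bar\kappa L^{-j}$ for all $j$. By Taylor's formula, $\kappa\lesssim\bar\kappa$ on the flow segment of length $L$ around the point considered.

Since $\kappa\ge0$, Glaeser's inequality $|\partial\kappa|\lesssim\kappa^{1/2}$ holds. Apply Taylor's formula and the equivalence of norms on polynomials to $\partial\kappa$ on that segment, in flow-box coordinates. We obtain $|\partial\kappa_j|L^j\lesssim\bar\kappa^{1/2}\le\bar\kappa/\delta$. Higher derivatives are $\lesssim1\le\bar\kappa/\delta^2$. Thus $\kappa_j\in S(\bar\kappa L^{-j})$.

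The implicit function theorem and the chain rule give the first assertion, and $k_j\in S(\epsilon^j)$. The assertions on $V$ follow from (4) and Glaeser's inequality for $C_j\kappa+\partial_r^jV$. Next,

$$
\dot\ell=-\frac{2\sum_{j\le m} k_jk_{j+1}}{\sum_{j\le m}(2j+3)k_j^2}\in S(\epsilon),\qquad\dot k_j=\frac{k_{j+1}+(j+\frac32)k_j\dot\ell}{\ell}\in S(\epsilon^j/L).
$$

This gives the claims on $b$, $\dot b$, $\dot\epsilon$ and $\dot L$. It also gives $\dot k\in S(g)$ where $k\le\frac34$. Where $k\ge\frac12$, use $k\dot k=-\sum_{j=1}^mk_j\dot k_j$.

**Size of $g$.** Since $|\kappa_1|\lesssim\bar\kappa^{1/2}$ and $|\kappa_j|\lesssim1$, we have $L\gtrsim\bar\kappa^{1/2}$. Hence $g\lesssim\min(\ell^{-1},\ell^{5/2}\delta^{-3/2})\le\delta^{-3/7}$.

**Integral of $g$.** Where $\kappa\gtrsim1$ we have $g\lesssim1$. By Lemma 3 and symmetry, it remains to treat an interval $[s_0,s_1]$ on which $\kappa$ increases. Let $s_*=s_0+l$ be its last point such that $l^3\kappa(s_*)^2\le\delta^3$.

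On $[s_0,s_*]$, (9) gives $\ell\gtrsim l$, so $g\lesssim1/l$. For $s>s_*$, (9) applied to $[s_0,s]$ gives $L\gtrsim s-s_0$, while $\ell^3\le\delta^3/\kappa(s_*)^2=l^3$. So $g\lesssim l/(s-s_0)^2$ there. Both integrals are bounded. ∎

We now define the level $e$ of the barrier. Given $e>0$, let $\zeta>0$ solve $k\zeta+\epsilon^2\zeta^2=e$. For $C_0\ge1$, consider along the flow

$$
\dot e=\tfrac12\Big(\dot k+\sqrt{\dot k^2+g^2e}\Big)\zeta+C_0(1+g)e,\qquad e|_{t=-T-5}=e_0.\tag{11}
$$

**Lemma 5.** *For each $C_0$ there is $e_0>0$, independent of $\delta$, such that $e_0\le e\le1$ on $\mathcal K$. Moreover $e\in S(1)$ and $\dot e\in S(1+g)$.*

*Proof.* The function $e$ increases. As long as $e\le1$, (10) gives $e\lesssim\zeta\lesssim\sqrt e$, and therefore

$$
\dot e\le\dot k_+\zeta+C(1+g)e .
$$

Where $k\gtrsim1$ we have $|\dot k|\lesssim gk$. Where $k\le\frac34$ we have $\dot k=\dot\kappa/\bar\kappa-6bk=\dot\kappa/\bar\kappa+O(gk)$.

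Take an interval of Lemma 3. If $\kappa$ decreases on it, or if $\kappa\gtrsim1$, then $\dot k_+\lesssim gk$. Hence $\dot e\le C(1+g)e$.

If $\kappa$ increases, then $\dot k_+\le\dot k+Cgk$. We compare with the identity

$$
\dot e=\dot k\zeta+2\epsilon\dot\epsilon\zeta^2+(k+2\epsilon^2\zeta)\dot\zeta .
$$

Since $k+2\epsilon^2\zeta\ge e/\zeta$, we find $\dot\zeta\le C(1+g)\zeta$.

By Lemma 4, either $e$ or $\zeta$ grows by a bounded factor on each interval. In both cases an initial value $e_1$ becomes at most $C\sqrt{e_1}$. The number of intervals is bounded, so $e$ stays below $1$ if $e_0$ is small.

The right side of (11) is $C_0e$ plus $g$ times a function of $(\dot k/g,k,\epsilon,e)$ which is smooth on a fixed compact set containing their range. Differentiating in flow-box coordinates and using Gronwall's lemma with $\int g\lesssim1$ gives the symbol estimates. ∎

### 3.2. The operator barrier

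Let $\hbar=h/\delta^3$, and assume $\hbar\le e_0$. At each point of $\mathcal K$, define on even functions of $r$

$$
J=\frac{(\xi+br)^2+\kappa|r|+r^2/L^2}{e\,\theta^2},\qquad R=(J+1)^{-1}.
$$

The domain of $J$ is $\{z\in H^2:r^2z\in L^2\}$. In the variable $x=r/\beta$,

$$
eJ=\Pi^2+W,\qquad\Pi=\hbar D_x+b\ell x,\qquad W=k|x|+\epsilon^2x^2 .
$$

We have $|b\ell|\lesssim\epsilon$, $|W'|\lesssim1+\sqrt W$ and, by (10), $x^2\lesssim W+W^2$. Integration by parts gives

$$
\|eJz\|^2=\|\Pi^2z\|^2+\|Wz\|^2+2\|\sqrt W\,\Pi z\|^2+O\big(\hbar\|\Pi z\|\|W'z\|\big).\tag{12}
$$

Thus $\Pi^2$, $|x|$, $\epsilon(x\Pi+\Pi x)$ and $\epsilon^2x^2$ are uniformly bounded relative to $J$. By Lemma 4, the derivative $\partial^\alpha J$, taken at fixed $r$, is a combination of these four operators with coefficients $O(\delta^{-|\alpha|})$.

For operator-valued symbols, set

$$
\mathbf D_0a=\dot a+\frac ih[\xi^2+V,a],\qquad\mathbf Da=\mathbf D_0a+\tfrac12\big(\{V,a\}-\{a,V\}\big),
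$$

where $\{\cdot,\cdot\}$ is the Poisson bracket in the tangential variables. Using $\dot\theta=2b\theta$ and $\dot\kappa-6b\kappa=\bar\kappa\dot k$, a direct computation gives

$$
e\,\mathbf D_0J=-\dot eJ+\dot k|x|+q_1(x\Pi+\Pi x)+q_2x^2-(\varpi\Pi+\Pi\varpi),\tag{13}
$$

where

$$
q_1=\ell(\dot b-2b^2+2L^{-2})\in S(g),\qquad q_2=-\epsilon^2(2\dot L/L+8b)\in S(\epsilon g),\qquad\varpi=\theta^{-1}\partial_r(V-\kappa|r|).
$$

The function $\varpi$ is odd and Lipschitz, with $\varpi\in S(1/\ell)$ and $\partial_x\varpi\in S(\theta)$. In particular $\|(\partial^\alpha\mathbf D_0J)R\|\lesssim\ell^{-1}\delta^{-|\alpha|}$.

Fix a nonincreasing function $\Phi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, such that $\sqrt\Phi$ and $\phi=\sqrt{-\Phi'}$ are smooth. Put

$$
F=\Phi(J),\qquad G=J^{-1}(1-F).
$$

We differentiate functions of $J$ by the Helffer–Sjöstrand formula [DS, Chapter 8]. The relative bounds above give, for $B=F$ and $B=G$,

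$$
\|(J+1)\partial^\alpha B\|\lesssim\delta^{-|\alpha|},\qquad\|(J+1)\partial^\alpha\mathbf D_0B\|\lesssim\ell^{-1}\delta^{-|\alpha|}.\tag{14}
$$

For $G$, one first subtracts $R$, which leaves a function of $J$ of order $-2$. The same formula shows that $\|[X,\phi_1(J)]\|\lesssim\|R[X,J]R\|$ for $\phi_1\in C_c^\infty$.

**Lemma 6.** *For $C_0$ large and $\delta\le\delta_0$ small, there is a self-adjoint symbol $\mathsf F\ge F$ such that*

$$
\mathsf F-F\in S(\hbar),\qquad\mathbf D\mathsf F\in S(\delta^{-1}),\qquad\mathbf D\mathsf F\ge-C\hbar .
$$

*Proof.* **Step 1: the sign of $\mathbf D_0J$.** Let $z$ be in the range of $\phi(J)$, where $1\le J\le2$. By (12) and $\hbar\le e$, we have $\|\Pi z\|^2+\|xz\|^2\lesssim e\|z\|^2$. Moreover

$$
(k+2\epsilon^2\zeta)|x|\le W+\epsilon^2\zeta^2,\qquad e+\epsilon^2\zeta^2=\zeta(k+2\epsilon^2\zeta).
$$

Since $\|z\|^2\le\langle Jz,z\rangle$, this gives $\langle|x|z,z\rangle\le\zeta\langle Jz,z\rangle$. By (11) and (13),

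$$
\langle(\mathbf D_0J)z,z\rangle\le-(C_0-C)(1+g)\|z\|^2,
$$

with $C$ independent of $C_0$ and $e_0$. We fix $C_0=C+1$, and then $e_0$ by Lemma 5. All other constants may depend on $e_0$.

**Step 2: the sign of $\mathbf DF$.** We claim that

$$
\|R[\mathbf D_0J,J]R\|\lesssim\hbar(1+g),\qquad\|R[\partial J,J]R\|\lesssim\hbar/\delta.\tag{15}
$$

Indeed, up to constant factors and $\hbar$, the commutators among $\Pi^2$, $|x|$, $x\Pi+\Pi x$ and $x^2$ are these same operators and $\operatorname{sgn}(x)\Pi+\Pi\operatorname{sgn}(x)$. All of them are bounded between two factors $R$. For the last term of (13), with $\varpi'=\partial_x\varpi$,

$$
[\varpi\Pi+\Pi\varpi,\ \Pi^2+W]=i\hbar\big(\varpi'\Pi^2+2\Pi\varpi'\Pi+\Pi^2\varpi'-2\varpi W'\big),
$$

which is $O(\hbar\theta)$ between two factors $R$. This proves (15).

For $X=\mathbf D_0J$ or $X=\partial J$, insert

$$
(J-\lambda)^{-1}X(J-\lambda)^{-1}=(J-\lambda)^{-2}X+(J-\lambda)^{-2}[J,X](J-\lambda)^{-1}
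$$

in the Helffer–Sjöstrand formula, and commute one factor $\phi(J)$ through $X$. We obtain

$$
\mathbf D_0F=-\phi(J)(\mathbf D_0J)\phi(J)+E,\qquad\partial F=-\phi(J)(\partial J)\phi(J)+E',
$$

with $\|(J+1)E\|\lesssim\hbar(1+g)$ and $\|(J+1)E'\|\lesssim\hbar/\delta$. As $E$ is self-adjoint, $E\ge-C\hbar(1+g)R$.

A tangential derivative $\partial V$ vanishes at $r=0$ and is Lipschitz in $r$. Hence

$$
\|(\partial V)R\|\lesssim\beta,\qquad\|[\partial V,\phi_1(J)]\|\lesssim\beta\hbar\quad(\phi_1\in C_c^\infty).\tag{16}
$$

So the Poisson bracket term of $\mathbf DF$ is bounded below by $-C(\beta/\delta)(\phi(J)^2+\hbar)$. Since $\beta/\delta\le\delta^{1/2}$, Step 1 absorbs its first part when $\delta_0$ is small. Therefore

$$
\mathbf DF\ge-C\hbar(1+gR).\tag{17}
$$

**Step 3: removal of $g$.** Mark with a tilde the objects built with $\tilde\delta=\delta^{2/3}$ in place of $\delta$. By (17), $\mathbf D\tilde F\ge-Ch\tilde\delta^{-4}\ge-C$. By (16), $\|\{V,e\}\tilde F\|\lesssim\tilde\beta/\delta\le1$. Since $\dot e\ge e_0g$, we get

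$$
\mathbf D(e\tilde F)\ge e_0\,g\tilde F-C .
$$

As quadratic forms, $\theta^2J$ is equivalent to $\xi^2+\kappa|r|+r^2/L^2$. Since $\tilde L\ge L$ and $\theta/\tilde\theta\le\delta^{1/3}$, we have $(1-\tilde F)^2\le\tilde J\lesssim\delta^{2/3}J$. It follows that

$$
R\le2\tilde FR\tilde F+2(1-\tilde F)R(1-\tilde F)\le2\tilde F+C\delta^{2/3}.
$$

As $g\lesssim\delta^{-3/7}$, this gives $gR\le2g\tilde F+C$. So $\mathsf F=F+C'\hbar\,e\tilde F$ has the required lower bound for $C'$ large. The symbol estimates follow from (14). ∎

### 3.3. Propagation

We quantize symbols supported in $\mathcal K$ by the Weyl rule in finitely many volume-preserving charts. Since $\delta\ge h^{1/3}$, the standard calculus applies. See [Zw, Chapters 4 and 14], and [Hö, Section 18.1] for the sharp Gårding inequality with operator-valued symbols. For $a,a'\in S(1)$,

$$
\operatorname{Op}a\,\operatorname{Op}a'=\operatorname{Op}(aa')+O(h\delta^{-2}),\qquad a\ge0\ \Rightarrow\ \operatorname{Op}a\ge-Ch\delta^{-2}.\tag{18}
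$$

In particular $\|\operatorname{Op}a\|\lesssim\sup\|a\|+h\delta^{-2}$. For our symbols, the Weyl expansion for the differential operator $P_0+\mathbf V$ gives

$$
\frac ih[P,\operatorname{Op}a]=\operatorname{Op}(\mathbf Da)+O(h\delta^{-2}).\tag{19}
$$

We use the cut-off $\psi=\psi_0(\tau)\,\omega_1(t)\,\Phi(q)$, with $q=q_0(|\eta|)-t/(T+5)$. Its smooth ingredients are chosen as follows:

- $0\le\psi_0\le1$ is supported in $(-3,-\frac13)$ and equals $1$ on $[-2,-\frac12]$;
- $0\le\omega_1\le1$ is supported in $(-4,T+4)$, equals $1$ on $[-3,T+3]$, and is nondecreasing for $t\le T+3$;
- $q_0\ge0$ vanishes on $[\frac16,6]$ and is at least $3$ outside $[\frac18,8]$.

**Lemma 7.** *There is $C_1$ such that, if $f$ has spectrum in $|\xi|\ge C_1\delta$, then $\|\operatorname{Op}(\psi F)\mathcal Gf\|^2\lesssim\hbar\|f\|^2$.*

*Proof.* Let $u=\mathcal Gf$ and $a=\psi\mathsf F$. By (16), $\operatorname{Re}(\{V,q\}F)\le C\beta F+C\hbar$. Also $\dot q\le-c<0$. Thus, for $\delta_0$ small, differentiating $\Phi(q)$ contributes to $\mathbf Da$ a term bounded below by $-C\hbar$.

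With Lemma 6, we get $\mathbf Da\ge-C\hbar$, apart from a term supported in $t\ge T+3$. That term contributes $O(h^\infty)\|f\|^2$ by (5). Now

$$
\Big\langle\frac ih[P,\operatorname{Op}a]u,u\Big\rangle=\frac2h\operatorname{Im}\langle Pu,(\operatorname{Op}a)u\rangle .
$$

By (5) and (19), this reads

$$
\langle\operatorname{Op}(\mathbf Da-4\tau a)u,u\rangle=2\operatorname{Im}\langle(\operatorname{Op}a)\tilde f,u\rangle+O(\hbar)\|f\|^2 .
$$

We have $-4\tau a\ge(\psi F)^2$. The Gårding error for a symbol in $S(\delta^{-1})$ is $O(h\delta^{-3})=O(\hbar)$. Hence

$$
\|\operatorname{Op}(\psi F)u\|^2\lesssim\hbar\|f\|^2+\|\operatorname{Op}(\psi F)\tilde f\|\,\|f\| .
$$

It remains to estimate the source. Since $\|\xi\Phi(J/2)\|\lesssim\theta\lesssim\delta$, we can choose $C_1$ so that $\|\mathbf 1_{|\xi|\ge C_1\delta/2}\Phi(J/2)\|\le\frac12$. Let $\chi_\delta$ be a smooth even function of $\xi/\delta$, equal to $0$ for $|\xi|\le C_1\delta/2$ and to $1$ for $|\xi|\ge C_1\delta$.

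The commutators of $\chi_\delta$ with $x$, $|x|$ and $x\hbar D_x$ are $O(\hbar)$. So $[\chi_\delta,\Phi(J/2)]=O(\hbar)$. Since $F=\Phi(J/2)F$, we find

$$
\chi_\delta F=\mathbf 1_{|\xi|\ge C_1\delta/2}\,\Phi(J/2)\,\chi_\delta F+O(\hbar),
$$

and therefore $\|F\chi_\delta\|\lesssim\hbar$. Finally, $\tilde f=\chi_\delta\tilde f$, and (18) gives $\|\operatorname{Op}(\psi F\chi_\delta)\|\lesssim\hbar$. ∎

### 3.4. Traces and proof of Theorem 1

Let $\Lambda=\sqrt{-\Delta_\Gamma}$, and let $\psi_1\in C_c^\infty(\frac15,5)$ equal $1$ on $[\frac14,4]$. Put $\mathcal G_1=\omega\,\psi_1(h\Lambda)\mathcal G$. By (5),

$$
\|\mathcal G_1f\|+h^{-1}\|P\mathcal G_1f\|\lesssim\|f\| .
$$

**Lemma 8.** *If $f$ has spectrum in $|\xi|\ge C_1\delta$, then $\gamma\mathcal G_1f=\mathsf a+\mathsf b$, where*

$$
\|\mathsf a\|\lesssim\hbar^{1/12}\delta^{-1}\|f\|,\qquad|\langle\mathsf b,\gamma\mathcal G_1f'\rangle|\lesssim\delta^{-2}\|f\|\|f'\|\quad\text{for all }f'\in L^2 .
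$$

*Proof.* Let $u=\mathcal G_1f$ and $Z=\psi G/(e\theta^2)$. Evaluating $e\theta^2JZ=\psi(1-F)$ at $r=0$ gives

$$
\gamma u=\gamma\xi^2\operatorname{Op}(Z)u+\gamma\operatorname{Op}(\psi F)u-i\operatorname{Op}(hb\,\gamma Z)u+O(h^\infty)\|f\| .
$$

We call the first term $\mathsf b$ and the sum of the others $\mathsf a$.

For $z=\operatorname{Op}(\psi F)u$, Lemma 7 and (18) give $\|z\|+\|h\nabla_\Gamma z\|\lesssim\hbar^{1/2}\|f\|$. By (19), $\|Pz\|\lesssim h\delta^{-1}\|f\|$. Lemma 2 yields

$$
\|\gamma z\|^2\lesssim\delta^{-2}(\hbar^{1/3}+\hbar^{1/6})\|f\|^2 .
$$

Next, $\|\gamma R\|^2\lesssim\theta/h$. So (14) gives $hb\,\gamma Z\in S((\hbar/\beta)^{1/2})\subset S(\hbar^{1/2}\delta^{-1})$. This proves the bound on $\mathsf a$.

For $\mathsf b$, we use (10), (14), Lemma 4 and $\|\xi R\|\lesssim\theta$. They show that

$$
Z\in S(\theta^{-2}),\qquad\xi Z\in S(\theta^{-1}),\qquad(\partial_rV)Z,\ \ \xi\mathbf D_0Z\in S(\beta^{-1}),
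$$

$$
\xi(\mathbf D-\mathbf D_0)Z\in S\big(\bar\kappa^{1/2}\theta^{-1}\delta^{-1}+h\theta^{-2}\delta^{-1}\big)\subset S(\delta^{-2}).
$$

Multiplied on the left by $\xi$, the remainder in (19) for $Z$ is $O(h\delta^{-2}(\delta^{-3/2}+h\delta^{-3}))$. The remainder in the composition $\mathbf V'\operatorname{Op}Z$ is $O(h\delta^{-5})$. Both are $O(\delta^{-2})$. Therefore

$$
\|\mathbf V'\operatorname{Op}Z\|+\|\xi\operatorname{Op}Z\|+\|\partial_r[P,\operatorname{Op}Z]\|\lesssim\delta^{-2}.
$$

Identity (8), applied to $\operatorname{Op}(Z)u$ and $\mathcal G_1f'$, gives the bound on $\mathsf b$. ∎

*Proof of Proposition 2.* Write $1=\psi_-+\psi_1+\psi_+$ on $\mathbb R_+$, with $\psi_-$ supported in $[0,\frac14]$ and $\psi_+$ in $[4,\infty)$. The function $z=\psi_\pm(h\Lambda)\mathcal Gf$ satisfies $\|Pz\|\lesssim h\|f\|$. On its spectrum $P_0$ has a fixed sign and $|P_0|\gtrsim1$. So (7) gives $\|\gamma z\|\lesssim\|f\|$. It remains to bound $\gamma\mathcal G_1f$.

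Let $\delta$ run over the numbers $2^{-j}\delta_0$, $j\ge0$, such that $h/\delta^3\le e_0$. Let $f_\delta$ be the spectral part of $f$ in $C_1\delta\le|\xi|<2C_1\delta$, with no upper bound when $\delta=\delta_0$. The remaining part $f_\flat$ has $|\xi|\lesssim h^{1/3}$, and Lemma 2 gives

$$
\|\gamma\mathcal G_1f_\flat\|\lesssim h^{-1/3}\|f_\flat\|\lesssim\|f\|_* .
$$

Put $c_\delta=\|f_\delta\|/\delta$, so that $\sum c_\delta^2\lesssim\|f\|_*^2$. Let $\mathsf s_\delta=\sum_{\delta'\le\delta}\gamma\mathcal G_1f_{\delta'}$ and $\mathsf M=\max_\delta\|\mathsf s_\delta\|$. By Lemma 8,

$$
\|\mathsf s_\delta\|^2-\|\mathsf s_{\delta/2}\|^2\le2|\langle\gamma\mathcal G_1f_\delta,\mathsf s_\delta\rangle|\lesssim\Big(\frac h{\delta^3}\Big)^{1/12}c_\delta\,\mathsf M+\sum_{\delta'\le\delta}\frac{\delta'}\delta\,c_\delta c_{\delta'} .
$$

Sum over $\delta$ and use the Cauchy–Schwarz inequality and Schur's test. We get $\mathsf M^2\lesssim\mathsf M\|f\|_*+\|f\|_*^2$, which proves the proposition. ∎

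*Proof of Theorem 1.* By density we may take $v\in C_c^\infty(\Sigma_T)$. Put

$$
\mathcal E(t)=\|y(t)\|^2+\|Ny(t)\|^2+\|\rho\nabla_{t,x}y(t)\|^2 .
$$

Formula (1) gives $\|y(t)\|\lesssim\|v\|$, and the equation gives

$$
\frac d{dt}\|\rho\nabla_{t,x}y\|^2=-4\int_\Omega\rho\,\partial_ty\,Ny.\tag{20}
$$

Let $\chi(r)$ equal $1$ near $0$ and be supported in $[0,r_0)$. By (3), $\chi y$ solves the model equation with datum $v$ and a source of norm $\lesssim\mathcal E(t)^{1/2}$. Let $z$ be as in Proposition 1. The energy estimate for $\chi y-z$, together with (20), gives

$$
\mathcal E(t)\lesssim\|v\|^2+\|\partial_rz(t)\|^2+\int_0^t\mathcal E .
$$

Gronwall's lemma and Proposition 1 yield $\int_0^T\mathcal E\lesssim\|v\|^2$. ∎

## 4. Application to controllability

### 4.1. The reachable space of the linear wave equation

The next lemma removes the part of a state that has infinite energy. Write $\Box=\partial_t^2-\Delta$ and $\Box_\Gamma=\partial_t^2-\Delta_\Gamma$.

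**Lemma 9.** *Assume that every unit speed geodesic of $\Gamma$ meets $\Gamma_0$ at some time in the bounded open interval $\mathcal I$. Let $w$ be the free wave with data $Y$, and suppose $\|w\|_{\mathcal I}<\infty$. Then there are $v\in L^2(\Gamma_0\times\mathcal I)$ and $\mathsf g\in L^2(\Omega\times\mathcal I)$, with norms at most $C\|w\|_{\mathcal I}$, such that*

$$
Y+\int_{\mathcal I}\mathcal U(-t)\,(0,\gamma^*v(t)+\mathsf g(t))\,dt=0.\tag{21}
$$

*Proof.* Our construction is linear in $w$ and uses only a compact subinterval of $\mathcal I$. By mollification in time we may therefore assume that $w$ is smooth. We write $\equiv$ for equality up to terms of $L^2$ norm $\lesssim\|w\|_{\mathcal I}$.

Let $\Psi^j$ denote the classical pseudodifferential operators of order $j$ on $\mathcal I\times\Gamma$ with compactly supported kernel. Near $\Gamma$,

$$
\Box=\Box_\Gamma-\partial_r^2-\mathsf m\,\partial_r-rK_r,
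$$

where $\mathsf m$ is a smooth function, $K_r$ is tangential of order two, and $K_0$ has principal symbol $-\kappa$. By definition of the norm, $\Psi^0w\equiv\Psi^0\partial_rw\equiv r\Psi^1w\equiv0$. The equation then gives $\Psi^{-2}\partial_r^2w\equiv r\Psi^{-1}\partial_r^2w\equiv0$.

**Step 1: hidden regularity.** Let $B\in\Psi^{-1}$ and $z=\chi(r)B\partial_rw$. Then $\gamma z=0$, and $z$ and its tangential gradient are $\equiv0$. Commuting with $\Box$ gives

$$
\Box z\equiv\chi BK_0w.\tag{22}
$$

Multiply (22) by $\bar z$, and move $BK_0\in\Psi^1$ onto $z$. This yields $\partial_rz\equiv0$. Next multiply (22) by $\partial_r\bar z$, and use

$$
\langle\chi BK_0w,\partial_rz\rangle=-\langle\partial_r(\chi w),(BK_0)^*z\rangle=O(\|w\|_{\mathcal I}^2).
$$

Rellich's identity then bounds $\gamma\partial_rz$. We have proved

$$
\chi B\,\Box_\Gamma w\equiv0,\qquad\|B\gamma\partial_r^2w\|\lesssim\|w\|_{\mathcal I}.\tag{23}
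$$

Dividing the symbol by $p_0$, we deduce that $\chi B_1w\equiv0$ whenever $B_1\in\Psi^1$ has principal symbol vanishing on $\{p_0=0\}$.

**Step 2: construction of the control.** By finite type, $\kappa$ does not vanish identically on any geodesic segment. By compactness there is a nonnegative $b_0\in C_c^\infty(\Gamma_0\times\mathcal I)$ such that $\mathsf n=\int b_0\kappa\tau^{-2}dt$ is positive along every null bicharacteristic of $p_0$.

On $\{p_0=0\}$ define $q=\mathsf n^{-1}\int_t^\infty b_0\kappa\tau^{-2}dt'$, the integral being taken along the bicharacteristic. Let $\omega_0(t)$ equal $1$ near the beginning of $\mathcal I$ and $0$ near its end. Choose $Q\in\Psi^0$ and $B\in b_0\Psi^{-1}$ whose principal symbols on $\{p_0=0\}$ are $q-\omega_0$ and $-2ib_0/(\mathsf n\tau)$. Set

$$
y=\omega_0w+\chi(r)\,(Qw+B\partial_rw).
$$

By (22),

$$
\Box y\equiv\chi\big([\Box_\Gamma,\omega_0+Q]+BK_0\big)w .
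$$

On $\{p_0=0\}$ the commutator has principal symbol $-i\{p_0,q\}=-2ib_0\kappa/(\mathsf n\tau)$, which cancels that of $BK_0$. By Step 1, $\mathsf g:=\Box y\equiv0$.

The datum $v:=\partial_\nu y=-B\gamma\partial_r^2w$ is supported in $\operatorname{supp}b_0$ and is bounded by (23). Finally $y=w$ near the beginning of $\mathcal I$ and $y=0$ near its end. Duhamel's formula gives (21), and we take real parts. ∎

*Proof of Theorem 2.* Let $\mathcal X(\mathcal I)$ be the set of data such that $\|w\|_{\mathcal I}<\infty$. Let $\mathcal R(\Gamma_0,\mathcal I)$ be the set of states

$$
\int_{\mathcal I}\mathcal U(-t)(0,\gamma^*v(t))\,dt,\qquad v\in L^2(\Gamma_0\times\mathcal I).
$$

The free wave of such a state is the difference of the forward and the backward solution with datum $v$. So Theorem 1 and time reversal give $\mathcal H+\mathcal R(\Gamma,\mathcal I)\subset\mathcal X(\mathcal I')$ for all $\mathcal I,\mathcal I'$. Lemma 9 with $\Gamma_0=\Gamma$ gives $\mathcal X(\mathcal I)\subset\mathcal H+\mathcal R(\Gamma,\mathcal I)$. Hence all the spaces $\mathcal X(\mathcal I)$ coincide, and their norms are equivalent by the closed graph theorem.

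Translations are continuous in $L^2$, so $\mathcal U(t)$ is a strongly continuous group on $\mathcal X$. Mollification in time shows that $\mathcal H$ is dense in $\mathcal X$. By the closed graph theorem, the control-to-state map is bounded into $\mathcal X$. Applying it to translates of $v$ gives continuity in time. This proves the first assertion.

Under (GCC), Lemma 9 applies with $\mathcal I=(-T,0)$, and $\mathcal R(\Gamma_0,(-T,0))=\mathcal R_T(\Gamma_0)$. With (2), we obtain

$$
\mathcal X\subset\mathcal H+\mathcal R_T(\Gamma_0)=\mathcal R_T(\Gamma_0)\subset\mathcal X .
$$

If $(y_0,y_1)$ is the state reached from rest with the control $v$, then

$$
\langle y_1,\varphi_0\rangle+\langle y_0,\varphi_1\rangle=\int_0^T\!\!\int_\Gamma v(T-t)\,\varphi(t).\tag{24}
$$

The control-to-state map is bounded and onto $\mathcal X$. So (Obs) follows from (24) and the open mapping theorem. ∎

### 4.2. Proof of Theorem 3 by reduction to finite energy

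We use two known results.

**(a)** [CLM, Theorem 1 and Proposition 3]. Let $\tilde\Omega$ be smooth and bounded, let $x_0\notin\overline{\tilde\Omega}$, and let $T_1>2\max_{\overline{\tilde\Omega}}|x-x_0|$. Assume the growth condition of Theorem 3 with $\beta^\star$ small. Then any two states of $H_0^1(\tilde\Omega)\times L^2(\tilde\Omega)$ are joined in time $T_1$ by a solution of $\Box y+\mathsf f(y)=0$ in $C(H^1(\tilde\Omega))\cap C^1(L^2(\tilde\Omega))$.

**(b)** [Ta, Theorem 2]. If $y\in H^1_{\rm loc}$ and $\Box y\in L^2_{\rm loc}$ near a smooth time-like hypersurface, then the normal derivative of $y$ on it belongs to $L^2_{\rm loc}$.

Fix $T_1$ with $\max(2\operatorname{diam}\Omega,T/2)<T_1<T$. Apply (a) in a slightly larger domain $\tilde\Omega\supset\overline\Omega$, and restrict the solution to $\Omega$. By (b), any two states of $\mathcal H$ are joined in time $T_1$ with an $L^2$ Neumann control. Using first an initial piece of such a trajectory, they can be joined in any time of $[T_1,T]$. By time reversal, it now suffices to steer any $Y\in\mathcal X$ into $\mathcal H$ in an arbitrarily short time $\varepsilon$.

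Write $Y=Y'+Y''$, with $Y'\in\mathcal H$ and $Y''$ small in $\mathcal X$. Apply Lemma 9 to $Y''$ with $\mathcal I=(0,\varepsilon)$. We obtain a control with $\|v\|\le1$ for which the linear solution $y^0$ issued from $Y$ has finite energy at time $\varepsilon$.

The operator $\gamma^*$ maps $L^2(\Gamma)$ into $H^{3/4}(\Omega)'$. So the first components of states in $\mathcal X$ lie in $H^{1/4}(\Omega)\subset L^p(\Omega)$ for some $p>2$. By Theorem 2, $y^0$ is bounded in $C([0,\varepsilon];L^p)$, uniformly in $\varepsilon\le1$.

We solve $\Box z=-\mathsf f(y^0+z)$ with zero Cauchy and Neumann data. The map $\mathsf f:L^p\to L^2$ is continuous and bounded on bounded sets, and $H^1\subset L^p$ is compact. For $\varepsilon$ small, Schauder's theorem gives a solution in the unit ball of $C([0,\varepsilon];L^p)$, with $(z,\partial_tz)\in C([0,\varepsilon];\mathcal H)$. Then $y^0+z$ is the required trajectory. ∎

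## 5. Counterexamples

We use Ralston's reflected Gaussian beams [Ra]. Consider a billiard ray $x(t)$, $0\le t\le T'$, with endpoints in $\Omega$. Suppose it has finitely many reflections, at times $t_j$ and at angles $\vartheta_j>0$ with the tangent plane. There are smooth complex free waves $\varphi_h$, with data concentrating at $x(0)$ and supported near it, such that

$$
\|\varphi_h(0)\|\to1,\qquad\|\partial_t\varphi_h(0)\|_{(H^1)'}\to1,\qquad|\gamma\varphi_h|^2\rightharpoonup\sum_j\frac4{\sin\vartheta_j}\,\delta_{(x(t_j),t_j)}\ \text{ on }\Sigma_{T'}.\tag{25}
$$

Indeed, conservation of flux shows that an incident beam of mass one has squared trace norm tending to $1/\sin\vartheta_j$. The Neumann reflection has the same leading amplitude on $\Gamma$, so it doubles the trace and preserves the mass. The construction holds to every order in $h$, so passing to exact solutions does not change these limits.

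*Proof of Theorem 4.* **1.** Since $\Omega$ is not convex, there are $\sigma\in\Gamma$ and a unit tangent vector $\eta$ with $\mathsf S\eta\cdot\eta<0$. For some $t_0\in(0,T)$ and all small $\vartheta>0$,

$$
\rho\big(\sigma+t(\eta\cos\vartheta-\nu\sin\vartheta)\big)\ge ct^2\qquad(0\le t\le t_0).
$$

So there are rays which start in a fixed compact subset of $\Omega$ and reflect at time $t_0$ at an arbitrarily small angle.

Suppose that (Reg) holds. Then (20) bounds the local energy at time $T$ by $C\|v\|^2$. By (24), the beams along these rays satisfy $\limsup_h\|\varphi_h\|_{L^2(\Sigma_T)}\le C$, uniformly in $\vartheta$. This contradicts (25).

For the other two assertions, suppose that $\mathcal R_{T'}(\Gamma)=\mathcal R_T(\Gamma)$ for some $T<T'$. The closed graph theorem and (24) give $\|\varphi\|_{L^2(\Sigma_{T'})}\le C\|\varphi\|_{L^2(\Sigma_T)}$ for all smooth free waves. By (25), it suffices to find rays for which $\sum_{t_j\le T}1/\sin\vartheta_j$ stays bounded, while some reflection before $T'$ has an arbitrarily small angle.

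**2.** Let $x_*$ be the point of the obstacle with $|x_*|=a$. Take a billiard ray of the unit ball which is tangent at $x_*$ to the sphere of radius $a$, at a time $t_*\in(T,T')$. Choose $t_*$ so that $0$ is not a reflection time. All the chords of this ray are tangent to that sphere, and successive points of tangency differ by a rotation of angle $2\arccos a$. By irrationality, the ray meets the obstacle only at time $t_*$.

Now tilt its direction at $x_*$, so that it arrives there at a small angle $\vartheta>0$. The last chord lies beyond the tangent plane at $x_*$, so it avoids the obstacle before $t_*$. The earlier chords avoid it by continuity. As $\vartheta\to0$, the reflections in $[0,t_*)$ remain bounded in number, and their angles tend to $\arccos a$. These are the required rays.

**3.** We adapt Halpern's accumulating trajectory [Ha]. Let $\vartheta_j=2^{-j-4}$ and $\lambda>0$. Take a polygonal line $p_0p_1p_2\dots$ with $p_0=(1,0)$ and $p_1=(0,\frac12)$. For $j\ge1$, it turns left by $2\vartheta_j$ at $p_j$, and $|p_{j+1}-p_j|=\lambda j^{-2}$.

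On the outer side of each segment $[p_j,p_{j+1}]$, $j\ge1$, draw the triangle with base angles $\vartheta_j$ and $\vartheta_{j+1}$. Round its apex with a fixed even mollifier at scale $\lambda j^{-2}/10$. These arcs form a convex curve which is straight near each $p_j$. On the $j$-th arc, the $n$-th derivative of the curvature is $O(2^{-j}j^{2n+2})$. So the curve extends in a $C^\infty$ way by short segments beyond $p_1$ and beyond $\lim p_j$. The polygonal line reflects on this curve at the angles $\vartheta_j$.

Take a thin ellipse with foci $(\pm1,0)$. At the ends of its two caps $\{|x_1|\ge1\}$ the slopes are close to $\pm1$, whereas the slopes of our curve lie in a compact subset of $(-\frac12,\frac12)$. So, for $\lambda$ and the minor axis small, the curve and the two caps lie on the boundary of a $C^\infty$ convex domain $\Omega$.

Followed backward from $p_1$, the trajectory passes through the focus $p_0$. It then reflects alternately on the two caps forever, passing through a focus between any two reflections. Thus its reflections are transversal and accumulate only at its final time, where the angles tend to zero.

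Translate time so that this final time lies in $(T,T')$ and $0$ is not a reflection time. Stopping the trajectory after more and more reflections gives the required rays. ∎

## 6. Conclusion and perspectives

In every convex domain of finite type, the wave equation with $L^2$ Neumann controls is well posed in $\mathcal X$, and it is exactly controllable there under (GCC). Finite type enters through the integrability of $g$ and through the bound on the number of intervals of monotonicity of the curvature. Theorem 4 shows that a space with both properties need not exist in other smooth domains. Three questions remain open.

1. **A description without the flow.** We describe $\mathcal X$ through the free wave on an arbitrarily short interval. It would be useful to have an equivalent norm expressed directly in terms of the state near the zeros of the curvature.

2. **Domains of infinite type.** Theorem 4 gives one convex counterexample. We do not know whether (Reg) fails in every convex domain of infinite type.

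3. **Semi-linear equations.** Theorem 3 uses the whole boundary and is not constructive. Control from a part of $\Gamma$, and the least-squares algorithm of [Cl], would require (Obs) with a time-dependent potential and an explicit constant.
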